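\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{excont}{Example \ref{ex:main} (cont'd)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\PPAD}{\mathrm{PPAD}}
\newcommand{\FP}{\mathrm{FP}}
\DeclareMathOperator{\poly}{poly}

\title{\LARGE\bf The Complexity of Analytic Continuous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of mixed $\eps$-equilibria in nonzero-sum games whose payoffs are real analytic and are given by an evaluation oracle. No separability, concavity or nondegeneracy is assumed. For any fixed number of players choosing from compact intervals, we give a fully polynomial-time approximation scheme, with an exponent depending on the number of players and the width of the domain of analyticity. For two such players we give an algorithm whose running time is a fixed polynomial in $\log(1/\eps)$ and the analyticity bounds, once $\eps$ is below a threshold depending on the game. We then show that this second result holds in no larger format. Unless $\PPAD\subseteq\FP$, adding a third player or a second strategic variable produces a single game, with entire payoffs, which no deterministic algorithm solves in time polynomial in $\log(1/\eps)$.
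\end{abstract}

\section{Introduction}

Efficient algorithms for nonzero-sum continuous games without concavity have so far depended on finite rank. Dresher, Karlin and Shapley \cite{dks} showed that zero-sum games with sum-of-products payoffs, called separable games, have finitely supported solutions. Stein, Ozdaglar and Parrilo \cite{sop} extended this to nonzero-sum games, defined the rank of a continuous game, and proved that it is finite exactly for separable games. For two players, interval strategy spaces and Lipschitz payoffs of rank at most $\rho$, they compute an $\eps$-equilibrium in time $(1/\eps)^{O(\rho)}$. Their method does not extend to three players. It also loses its polynomial bound on payoffs as simple as $e^{xy}$ or $1/(3+x+y)$, which have infinite rank. There is reason to expect trouble from such payoffs, since Gross \cite{gross} found a rational game solved only by the Cantor distribution.

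In this paper we show that analyticity can take the place of finite rank. We have three main results.

The first (Theorem \ref{thm:fptas}) is a fully polynomial-time approximation scheme for analytic games in which a fixed number of players choose from intervals. The exponent depends only on the number of players and on the width of the complex neighborhood to which the payoffs extend. The total payoff of the profile found is at least that of the best exact equilibrium, minus $\eps$. The scheme rests on an algorithm for polynomial games of degree $d$ whose running time is $2^{O(d)}$ times a polynomial in the input size and $\log(1/\eps)$. To obtain it we drop the positivity constraints on mixed strategies altogether. We use quadratic equations in $O(d)$ unknowns, on whose solution set positivity is guaranteed by a winding number. One point from each connected component is then enough.

The second result (Theorem \ref{thm:polylog}) improves the dependence on $\eps$ exponentially for two players on the square. One algorithm solves \emph{every} analytic game in time polynomial in $\log(1/\eps)$ and the analyticity bounds, for all $\eps$ below a threshold. The polynomial is the same for all games. The threshold depends on the game, and it must do so unless $\PPAD\subseteq\FP$ (Proposition \ref{prop:uniform}). The reason for the result is structural. Either a convex program yields an equilibrium, or some equilibrium is a nonsingular solution of finitely many equations, however degenerate the game may be.

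The third result (Theorem \ref{thm:hard}) shows that the square is the only place where this happens. Consider $n\ge2$ players choosing from cubes of positive dimension, and assume $\PPAD\not\subseteq\FP$. Then every analytic game of a given format is solvable in time polynomial in $\log(1/\eps)$ if and only if there are two players and both cubes are intervals. In each other format, one fixed game, accessed through its payoff oracle, defeats all deterministic algorithms, including those written for that game alone. For finite games, by contrast, approximate equilibrium is PPAD-complete for two players and for three alike \cite{dgp,cdt}.

Several lines of earlier work bear on these results. An analytic payoff is within $\eps$ of a polynomial of degree $O(\log(1/\eps))$. Hence the low-rank algorithms of \cite{sop}, of Lipton, Markakis and Mehta \cite{lmm}, and of Alon et al.\ \cite{alsv} give time $(1/\eps)^{O(\log(1/\eps))}$ on the square. Lipton and Markakis \cite{lm} applied real algebraic geometry to finite games. Doing the same for polynomial games, with the atoms as unknowns, costs $d^{O(d)}$, which is still superpolynomial in $1/\eps$. For finite games, quasipolynomial time is necessary even at constant accuracy under stronger hypotheses on PPAD; see Rubinstein \cite{rub}, and Golowich \cite{gol} for the dependence on $\eps$.

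Fast algorithms are known in the zero-sum case. Parrilo \cite{par} solves polynomial games by semidefinite programming. Wang and Chizat \cite{wc} prove local exponential convergence of a particle method for smooth games whose equilibrium is unique, finitely supported and nondegenerate. Semidefinite hierarchies \cite{ll} and oracle methods \cite{ahkk} converge under weaker assumptions, but without bounds of the kind proved here. Analyticity is also known to make maximization and integration tractable in the bit model \cite{kmrz}.

Our proofs borrow several classical ideas. The observation that an analytic payoff has either finitely many best responses or a whole interval of them goes back to the zero-sum theory \cite{karlin}, and was used for contests by Ewerhart \cite{ew}. Our equations for moments come from Szeg\H{o}'s theory \cite{szego,simon} and are familiar in covariance extension \cite{blgm}. Lemma \ref{lem:desing} is a version of a desingularization argument of Wilkie \cite{wilkie}. Enumerating nonsingular systems follows Macintyre and Wilkie \cite{mw} and Levin's universal search \cite{levin}.

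Section \ref{sec:basic} sets up the model. Section \ref{sec:structure} contains the two structural results, and Section \ref{sec:comp} turns them into algorithms. Section \ref{sec:limits} proves the lower bounds. The last section lists some remaining questions.

\section{Basic Theory of Analytic Games}
\label{sec:basic}

There are $n\ge2$ players. Player $i$ has pure strategy space $C_i=[-1,1]^{k_i}$, where $k_i\ge1$, and payoff $u_i:C\to\R$, where $C=\prod_i C_i$. We call $(k_1,\dots,k_n)$ the \textbf{format}, and we call the game \textbf{scalar} if every $k_i=1$. Mixed strategies are Borel probability measures, and $f(\sigma)$ stands for $\int f\,d\sigma$. A profile $\sigma$ is an \textbf{$\eps$-equilibrium} if
\[
u_i(s_i,\sigma_{-i})\le u_i(\sigma)+\eps\qquad\text{for all $i$ and all $s_i\in C_i$.}
\]
Its \textbf{welfare} is $\sum_i u_i(\sigma)$. For continuous payoffs and $\eps\ge0$, the set of $\eps$-equilibria is nonempty \cite{glick} and weak* compact. If each payoff changes by at most $\delta$, an $\eps$-equilibrium becomes an $(\eps+2\delta)$-equilibrium.

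The Chebyshev polynomials are defined by $T_l(\cos\theta)=\cos l\theta$. They are orthogonal for the arcsine law $\alpha$, the distribution of $\cos\theta$ when $\theta$ is uniform. For $l\ge1$, the coefficient of $T_l$ in a function $h$ is $2\int hT_l\,d\alpha$. We call $l$ a \textbf{frequency} of $h$ if this coefficient is nonzero.

\begin{definition}
Let $M,K$ be positive integers and let $E_K=\{(z+z^{-1})/2: 1\le|z|<2^{1/K}\}$, an open ellipse containing $[-1,1]$. A game is \textbf{$(M,K)$-analytic} if each payoff extends to a holomorphic function of modulus at most $M$ on $E_K^{k_1+\dots+k_n}$. It is \textbf{analytic} if this holds for some $M$ and $K$.
\end{definition}

Equivalently, the payoffs are real analytic on a neighborhood of $C$. This includes all polynomial games and all rational games without poles on $C$.

\begin{example}
\label{ex:main}
For $a\in[0,1]$ consider the game on $[-1,1]^2$ with payoffs
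\[
u_1(x,y)=-\sum_{l\ge1}2^{-l}T_l(x)T_l(y),\qquad u_2(x,y)=-u_1(x,y)-ay/2 .
\]
It is $(4,4)$-analytic and has infinite rank. We will see that it has a finitely supported equilibrium exactly when $a>1/2$.
\end{example}

All algorithms are deterministic, and time is counted in bit operations. We take $\eps=2^{-p}$ for an integer $p\ge1$. An \textbf{oracle} for a game receives $i$, a rational point $s\in C$ and an integer $b$ in unary. It returns a multiple of $2^{-b}$ within $2^{-b}$ of $u_i(s)$. Algorithms must work with every such oracle. They output finitely supported strategies, as lists of rational atoms and weights.

\begin{definition}
A game is \textbf{solvable in polylogarithmic time} if there are an algorithm and a constant $c$, both allowed to depend on the game, such that for every $p$ the algorithm outputs a $2^{-p}$-equilibrium within $cp^c$ steps.
\end{definition}

We need three routine tools. First, Sturm sequences decide in polynomial time whether a given rational profile is an $\eps$-equilibrium of a scalar game with rational polynomial payoffs \cite{bpr}. The other two are the following lemmas.

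\begin{lemma}
\label{lem:approx}
Fix $n$. Given $M,K,q$ and an oracle for an $(M,K)$-analytic scalar game, one can compute rational polynomials $\tilde u_i$ of degree at most $d=O(K(q+\log MK))$ in each variable, with $|u_i-\tilde u_i|\le2^{-q}$ on $C$, in time polynomial in $d$. For fixed $M$ and $K$, each fixed partial derivative of $u_i-\tilde u_i$ is bounded on $C$ by $\poly(q)2^{-q}$.
\end{lemma}

\begin{proof}
By Cauchy's estimate, the coefficient of $T_{l_1}\cdots T_{l_n}$ in $u_i$ is at most $2^nM2^{-(l_1+\dots+l_n)/K}$ in absolute value \cite[Chapter 8]{tref}. Since $1-2^{-1/K}\ge1/(2K)$, the coefficients with some index above $d$ have absolute sum at most $nM(4K)^n2^{-d/K}$. Take the least $d$ for which this is at most $2^{-q-2}$.

Interpolation at the points $\cos(j\pi/d)$, $0\le j\le d$, sends each $T_l$ to some $T_{l'}$ with $l'\le d$. So the tensor product interpolant has error at most $2^{-q-1}$. The coefficient estimate also bounds the Lipschitz constant of $u_i$ by $\poly(M,K)$. Hence the interpolant can be computed to within $2^{-q-1}$ from $(d+1)^n$ queries of polynomial precision.

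For the last claim, split $u_i-\tilde u_i$ into the tail of the Chebyshev series and a polynomial of degree at most $d$ and norm $O(2^{-q})$. Apply Markov's inequality $\|f'\|\le(\deg f)^2\|f\|$ to that polynomial and to each term of the tail.
\end{proof}

\begin{lemma}
\label{lem:fit}
Given rational univariate polynomials $f_1,\dots,f_r$ and a rational $\delta>0$, one can compute in polynomial time a finitely supported rational mixed strategy $\mu$ on $[-1,1]$ with
\[
\max_j|f_j(\mu)|\le\min_\sigma\max_j|f_j(\sigma)|+\delta ,
\]
where $\sigma$ ranges over all mixed strategies.
\end{lemma}

\begin{proof}
Add the negatives of the $f_j$ to the list. Let $X$ be a dyadic grid, with points of polynomial bit length, such that rounding to $X$ changes each $f_j$ by at most $\delta$. Minimizing $\max_jf_j(\mu)$ over strategies on $X$ is the dual of the linear program
\[
\max\Big\{t:\ y\ge0,\ \sum_jy_j=1,\ t\le\sum_jy_jf_j(x)\text{ for all }x\in X\Big\}.
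\]
Separation for this program amounts to minimizing a rational polynomial over $X$. That takes polynomial time: isolate the roots of the derivative, then compare the neighboring grid points and the endpoints. The ellipsoid method therefore finds a basic optimal dual solution in polynomial time \cite[Lemma 6.5.15]{gls}.
\end{proof}

\section{The Structure of Strategies and Equilibria}
\label{sec:structure}

The two parts of this section are independent. The first underlies the algorithm for $n$ players, and the second the algorithm for two.

\subsection{Equations for the moment space}

In a scalar polynomial game of degree $d$, a strategy $\sigma$ matters only through its \textbf{moment vector} $c=(T_1(\sigma),\dots,T_d(\sigma))$. Describing moment vectors through atoms takes equations of degree about $d$. Describing them through a factorization of a positive semidefinite matrix takes about $d^2$ unknowns. We need bounded degree and $O(d)$ unknowns at the same time.

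Let $\mathcal V$ be the set of triples $(A,B,c)$, where $A,B$ are real polynomials of degree at most $d$ and $c\in\R^d$, which satisfy
\begin{align}
A(z)B(1/z)+A(1/z)B(z)&=2,\label{eq:V1}\\
B(z)&\equiv A(z)\Big(1+2\sum_{l=1}^dc_lz^l\Big)\pmod{z^{d+1}}.\label{eq:V2}
\end{align}
These are quadratic equations in $3d+2$ real unknowns. Let $\mathcal V^+$ be the subset on which $A$ has no zero in the closed unit disc.

\begin{proposition}
\label{prop:moments}
\mbox{}
\begin{itemize}
\item[(a)] $\mathcal V^+$ is both open and closed in $\mathcal V$.
\item[(b)] If $(A,B,c)\in\mathcal V^+$, then $c$ is the moment vector of a mixed strategy.
\item[(c)] The moment vector of every mixed strategy with infinite support arises in this way.
\end{itemize}
\end{proposition}

\begin{proof}
(a) On the unit circle $A(1/z)=\overline{A(z)}$, so \eqref{eq:V1} prevents $A$ from vanishing there. By the argument principle, the number of zeros of $A$ in the disc is locally constant on $\mathcal V$.

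(b) The function $F=B/A$ is holomorphic near the closed disc and has real Taylor coefficients. By \eqref{eq:V1}, its real part on the circle is $|A|^{-2}$. By \eqref{eq:V2},
\[
|A(e^{i\theta})|^{-2}=1+2\sum_{l=1}^dc_l\cos l\theta+(\text{cosines of higher frequency}).
\]
This is a probability density with respect to $d\theta/2\pi$. Under it, the law of $\cos\theta$ has moment vector $c$.

(c) Lift the strategy to a symmetric measure on the circle. We use the Bernstein--Szeg\H{o} theorem \cite[Section 1.7]{simon}: for a probability measure of infinite support on the circle, the reversal $A$ of its orthonormal polynomial of degree $d$ has no zero in the closed disc, and $|A|^{-2}d\theta/2\pi$ has the same Fourier coefficients as the measure up to order $d$. By symmetry, $A$ is real.

Write $|A|^{-2}=1+2\sum_{l\ge1}c_l\cos l\theta$ and put $F=1+2\sum_{l\ge1}c_lz^l$. Then $F$ is holomorphic near the closed disc, and near the circle
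\begin{equation}
\label{eq:F}
F(z)+F(1/z)=\frac{2}{A(z)A(1/z)}.
\end{equation}
So $B=AF$ agrees near the circle with $2/A(1/z)-A(z)F(1/z)$, which is holomorphic outside the disc and is $O(|z|^d)$ at infinity. Hence $B$ is a polynomial of degree at most $d$. It satisfies \eqref{eq:V2} by definition and \eqref{eq:V1} by \eqref{eq:F}.
\end{proof}

\subsection{Equilibria of two-player games}

Throughout this subsection the game is analytic and has format $(1,1)$. For an equilibrium $(\mu,\nu)$ put
\[
P(x)=u_1(\mu,\nu)-u_1(x,\nu),\qquad Q(y)=u_2(\mu,\nu)-u_2(\mu,y).
\]
These functions are analytic and nonnegative on $[-1,1]$, and they vanish on the supports of $\mu$ and $\nu$ respectively. Call a strategy an \textbf{equalizer} if it makes the opponent's payoff constant. Any pair of equalizers is an equilibrium.

\begin{lemma}
\label{lem:stable}
Let $Q\ge0$ be analytic on $[-1,1]$ and not identically zero, with zeros $y_1,\dots,y_k$ of orders $r_1,\dots,r_k\le r$. Let $\tilde y_j$ be sufficiently close to $y_j$, with $\tilde y_j=y_j$ when $y_j=\pm1$. If $\tilde Q$ is sufficiently close to $Q$ in the $C^r$ norm and vanishes to order at least $r_j$ at each $\tilde y_j$, then $\tilde Q\ge0$ on $[-1,1]$.
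\end{lemma}

\begin{proof}
Choose small closed neighborhoods of the $y_j$ in $[-1,1]$ on which $Q^{(r_j)}\neq0$. Outside them $Q$ is bounded away from zero, so $\tilde Q>0$. Inside the $j$th, Taylor's theorem gives $\tilde Q(y)=\tilde Q^{(r_j)}(\xi)(y-\tilde y_j)^{r_j}/r_j!$, where the derivative has the sign of $Q^{(r_j)}(y_j)$. At an interior zero this sign is positive and $r_j$ is even. At an endpoint the expression has the same sign as the corresponding one for $Q$.
\end{proof}

\begin{lemma}
\label{lem:alt}
Either both players have equalizers, or the game has a finitely supported equilibrium.
\end{lemma}

\begin{proof}
Take an equilibrium $(\mu,\nu)$. If $P\equiv Q\equiv0$, both strategies are equalizers. If neither function vanishes identically, both supports are finite. By symmetry it remains to treat $P\equiv0$ and $Q\not\equiv0$. Then $\nu$ is supported on the finitely many zeros $y_j$ of $Q$, of orders $r_j$, and every strategy is a best response to $\nu$.

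Partition $[-1,1]$ into intervals of length at most $1/m$. On each piece, replace $\mu$ by a finitely supported measure on the closure of that piece, with the same mass and the same integrals of the functions $\partial_y^bu_2(\cdot,y_j)$, $b<r_j$. This is possible by Carath\'eodory's theorem, as in \cite[Section 2]{sop}. Call the result $\mu_m$.

The function $Q_m=u_2(\mu,\nu)-u_2(\mu_m,\cdot)$ vanishes to order at least $r_j$ at $y_j$. It tends to $Q$ in every $C^r$ norm, because the derivatives of $u_2$ are uniformly continuous. By Lemma \ref{lem:stable}, $Q_m\ge0$ for large $m$. Then $\nu$ is a best response to $\mu_m$, so $(\mu_m,\nu)$ is an equilibrium.
\end{proof}

\begin{excont}
The measure $\alpha$ is an equalizer for player 2. An equalizer for player 1 must have $T_1(\mu)=a$ and $T_l(\mu)=0$ for $l\ge2$, so it must be $(1+2ax)\alpha$. For $a>1/2$ this is not a positive measure, and the lemma gives a finitely supported equilibrium.

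For $a\le1/2$, let $(\mu,\nu)$ be any equilibrium and put $h=u_2(\mu,\cdot)$. Player 1 would gain $h(\nu)=\max h$ by switching to $(1+2ax)\alpha$, so $h\le0$. Since $h(\alpha)=0$, we get $h\equiv0$. Hence $\mu=(1+2ax)\alpha$ in every equilibrium.
\end{excont}

A finitely supported equilibrium need not be isolated, and its defining equations may be singular. The next lemma removes both difficulties.

\begin{lemma}
\label{lem:desing}
Let $\mathcal R$ be a ring of real analytic functions on an open set $U\subseteq\R^N$ which contains the rational polynomials and is closed under partial differentiation. Let $Z\ne\emptyset$ be the common zero set of any subfamily of $\mathcal R$. Then there are $w^*\in Z$ and $g\in\mathcal R^N$ such that $g(w^*)=0$ and $Dg(w^*)$ is invertible.
\end{lemma}

\begin{proof}
Choose $w^*\in Z$ and $g_1,\dots,g_r\in\mathcal R$ vanishing at $w^*$ with independent gradients, so that $r$ is as large as possible over all such choices. Suppose $r<N$. Order the coordinates so that $\Delta=\det(\partial g_a/\partial w_b)_{a,b\le r}$ is nonzero at $w^*$, with $\Delta=1$ if $r=0$. Near $w^*$ the $g_a$ cut out a connected analytic manifold $Y$, on which $\Delta\ne0$ and $w_{r+1},\dots,w_N$ are coordinates.

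For $h\in\mathcal R$ and $j>r$, let $D_jh\in\mathcal R$ be the Jacobian determinant of $(g_1,\dots,g_r,h)$ with respect to $(w_1,\dots,w_r,w_j)$. On $Y$ it equals $\Delta\cdot\partial(h|_Y)/\partial w_j$. If $h(w^*)=0$, then $D_jh(w^*)=0$ by the maximality of $r$.

It follows that every $h\in\mathcal R$ vanishing at $w^*$ vanishes on $Y$. Otherwise, take a counterexample for which $h|_Y$ has least order of vanishing at $w^*$. Some $D_jh$ would be a counterexample of smaller order.

In particular $Y\subseteq Z$. Pick a point of $Y$ whose last coordinate is a rational number $\tau$. The functions $g_1,\dots,g_r,w_N-\tau$ vanish there and have independent gradients, contradicting maximality.
\end{proof}

Let $\mathcal R_N$ be the ring of functions on $(-1,1)^N$ generated by the rational polynomials and the functions $(\partial_x^a\partial_y^bu_i)(\xi,\xi')$, where each of $\xi,\xi'$ is a coordinate or a rational constant in $[-1,1]$. It is closed under differentiation, and each of its elements is named by a finite formula.

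A \textbf{pattern} lists finitely many atoms for each player. The position of each atom is a coordinate or one of $\pm1$, and its weight is twice a coordinate. (The factor two keeps a weight of one inside the open cube.) Thus a pattern turns $w\in(-1,1)^N$ into a pair of signed measures $(\mu_w,\nu_w)$.

\begin{theorem}
\label{thm:structure}
In every analytic game of format $(1,1)$, at least one of the following holds.
\begin{enumerate}
\item Both players have equalizers.
\item There are $N$, a pattern, $g\in\mathcal R_N^N$ and $w^*\in(-1,1)^N$ such that $g(w^*)=0$, $Dg(w^*)$ is invertible, and $(\mu_{w^*},\nu_{w^*})$ is an equilibrium in which all listed weights are positive.
\end{enumerate}
\end{theorem}

\begin{proof}
If (1) fails, Lemma \ref{lem:alt} gives a finitely supported equilibrium $(\mu,\nu)$. Let $x_1,\dots,x_k$ be the zeros of $P$ if $P\not\equiv0$, and the atoms of $\mu$ otherwise. Introduce a coordinate for each $x_j\ne\pm1$ and for half the weight of each atom of $\mu$. Do the same for player 2. This defines a pattern, and a point $w^0$ representing $(\mu,\nu)$.

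Put $P_w(x)=u_1(x_1,\nu_w)-u_1(x,\nu_w)$, where the $x_j$ are now read from $w$. Require that the weights of $\mu_w$ sum to one. If $P\not\equiv0$, require also that $P_w$ vanish at each $x_j$ to at least the order to which $P$ did. If $P\equiv0$, require instead that $P_w$ vanish at every rational point of $[-1,1]$. Impose the analogous conditions for player 2. Each condition is the vanishing of elements of $\mathcal R_N$, and $w^0$ satisfies all of them.

Let $U$ be a small neighborhood of $w^0$. Every solution $w\in U$ has positive weights, and $P_w$ vanishes at the atoms of $\mu_w$. Also $P_w\ge0$, by Lemma \ref{lem:stable} or because $P_w\equiv0$. The same is true for player 2, so every solution in $U$ is an equilibrium. Now apply Lemma \ref{lem:desing} on $U$.
\end{proof}

\section{Computation of Approximate Equilibria}
\label{sec:comp}

\subsection{Computing equilibria for any number of players}

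We use the following result, which is the case of one polynomial in \cite[Theorem 13.22]{bpr}, combined with univariate root approximation.

\begin{theorem}[Basu, Pollack and Roy]
\label{thm:bpr}
Given an integer polynomial of degree at most $D\ge2$ in $N$ variables, with coefficients of at most $\tau$ bits, one can compute in time $D^{O(N)}\poly(\tau,b)$ approximations, to within $2^{-b}$, of a finite set of real zeros which meets every connected component of its real zero set.
\end{theorem}

\begin{theorem}
\label{thm:poly}
Fix $n$. Consider a scalar game with rational polynomial payoffs of degree at most $d$ in each variable and total bit length $L$. Let $W$ be the largest welfare of an $\eps$-equilibrium. In time $2^{O(d)}\poly(L,\log(1/\eps))$, the following algorithm computes a $2\eps$-equilibrium with welfare at least $W-\eps$.
\end{theorem}

\begin{algorithm}
\label{alg:poly}
Expand the payoffs in products of Chebyshev polynomials. Let $\Lambda$ be one plus the sum of the absolute values of all coefficients, and put $\delta=\eps/(4n\Lambda)$. Replacing $T_l(s_j)$ by an unknown $c_{j,l}$, for $l\ge1$, defines polynomials $u_i(c)$ and $u_i(x,c_{-i})$.

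For rational $\omega$, consider the following system. Its unknowns are triples $(A_i,B_i,c_i)$, real polynomials $H_i$ of degree at most $d$, and a real number $t$.
\begin{equation}
\label{eq:system}
\begin{aligned}
(A_i,B_i,c_i)&\in\mathcal V&&\text{for all }i,\\
u_i(c)+\tfrac32\eps-u_i\big(\tfrac12(z+z^{-1}),c_{-i}\big)&=H_i(z)H_i(1/z)&&\text{for all }i,\\
\textstyle\sum_iu_i(c)&=\omega+t^2.
\end{aligned}
\end{equation}
A \emph{trial at $\omega$} proceeds as follows. Equate coefficients of powers of $z$, add the squares of all resulting equations, and apply Theorem \ref{thm:bpr} with accuracy $\delta/3$. For each point returned, with moment coordinates $\hat c$, apply Lemma \ref{lem:fit} with accuracy $\delta/3$ to the polynomials $T_l-\hat c_{i,l}$, $1\le l\le d$, for each player. The trial succeeds if one of the resulting profiles is a $2\eps$-equilibrium with welfare at least $\omega-\eps/4$.

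Starting from $[-\Lambda-1,\Lambda+1]$, bisect so that the trial succeeds at the left endpoint and fails at the right. When the interval has length at most $\eps/4$, output the profile found at the left endpoint.
\end{algorithm}

\begin{proof}
Moments lie in $[-1,1]$. So if the moments of two profiles differ by at most $\delta$, then their payoffs, deviation payoffs and welfares differ by at most $n\Lambda\delta=\eps/4$.

We claim that the trial succeeds whenever $\omega\le W-\eps/4$. Take an $\eps$-equilibrium $\sigma$ with welfare $W$, and replace each $\sigma_i$ by $(1-\delta)\sigma_i+\delta\alpha$. The result is a $\frac32\eps$-equilibrium with infinite supports and welfare at least $\omega$. Proposition \ref{prop:moments}(c) provides triples in $\mathcal V^+$. The left side of the second line of \eqref{eq:system} is then a nonnegative cosine polynomial on the circle, so the Fej\'er--Riesz theorem \cite[Section 1.2]{szego} provides real $H_i$. Thus \eqref{eq:system} has a solution with every triple in $\mathcal V^+$.

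By Proposition \ref{prop:moments}(a), all triples stay in $\mathcal V^+$ on the connected component of this solution. Theorem \ref{thm:bpr} approximates some point of that component. By Proposition \ref{prop:moments}(b) and \eqref{eq:system}, its coordinates $c$ are the moments of a $\frac32\eps$-equilibrium with welfare at least $\omega$. The profile obtained from Lemma \ref{lem:fit} has moments within $2\delta/3$ of $\hat c$, hence within $\delta$ of $c$. It passes the test, which proves the claim.

All welfares lie in $(-\Lambda,\Lambda)$, so the trial succeeds at $-\Lambda-1$ and fails at $\Lambda+1$. By the claim, the final right endpoint exceeds $W-\eps/4$. Hence the output has welfare at least $W-3\eps/4$.

Each trial involves one polynomial of degree at most $2n$ in $n(4d+3)+1$ variables, and there are $O(\log(\Lambda/\eps))$ trials. This gives the time bound.
\end{proof}

\begin{theorem}
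\label{thm:fptas}
For each $n$ there are a constant $c_n$ and an algorithm with the following property. Given $M$, $K$, $\eps$ and an oracle for an $(M,K)$-analytic scalar game with $n$ players, it computes an $\eps$-equilibrium in time $(MK/\eps)^{c_nK}$. The welfare of the output is at least $W^*-\eps$, where $W^*$ is the largest welfare of a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $\eps'$ be the largest power of two not exceeding $\eps/(2n+2)$. Lemma \ref{lem:approx} gives a polynomial game $\tilde u$ within $\eps'$ of $u$, of degree $d=O(K\log(MK/\eps))$. The best Nash equilibrium of $u$ is a $2\eps'$-equilibrium of $\tilde u$, with welfare at least $W^*-n\eps'$ there. Apply Theorem \ref{thm:poly} to $\tilde u$ with accuracy $2\eps'$. In $u$, the output is a $6\eps'$-equilibrium with welfare at least $W^*-(2n+2)\eps'$. The time is $2^{O(d)}$.
\end{proof}

\subsection{Computing equilibria for two players}

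\begin{theorem}
\label{thm:polylog}
Given $M$, $K$, $\eps$ and an oracle for an $(M,K)$-analytic game of format $(1,1)$, the following algorithm always computes an $\eps$-equilibrium. There is one polynomial $\Pi$ such that, for every such game, the running time is at most $\Pi(K,\log M,\log(1/\eps))$ for all sufficiently small $\eps$. In particular, every analytic game of format $(1,1)$ is solvable in polylogarithmic time.
\end{theorem}

A \textbf{recipe} is a binary string encoding $N$, a pattern, formulas for some $g\in\mathcal R_N^N$, a rational $N\times N$ matrix $J$ and a rational starting point. Formulas use addition and multiplication, and orders of derivatives are written in unary.

\begin{algorithm}
\label{alg:polylog}
Let $\eps=2^{-p}$, and compute $\tilde u$ from Lemma \ref{lem:approx} with $q=4p$.
\begin{enumerate}
\item Write $\tilde u_2(x,y)=\sum_{l=0}^df_l(x)T_l(y)$. Apply Lemma \ref{lem:fit} to $f_1,\dots,f_d$ with accuracy $2^{-4p}$ to obtain a strategy for player 1. Obtain one for player 2 from $\tilde u_1$ in the same way. This pair is a candidate.
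\item For each recipe of length at most $\log_2p$, perform $3p$ steps of $w\mapsto w-Jg(w)$ from its starting point. Evaluate $g$ with $\tilde u$ in place of $u$, and round to $4p$ bits after each step. Discard the recipe if an iterate leaves $(-1,1)^N$ or a final weight is not positive. Otherwise normalize $\mu_w$ and $\nu_w$ to obtain a candidate.
\item If some candidate is an $\eps/2$-equilibrium of $\tilde u$, output it. If none is, run the algorithm of Theorem \ref{thm:fptas}.
\end{enumerate}
\end{algorithm}

\begin{proof}
The output is always correct, since $\eps/2+2\cdot2^{-4p}\le\eps$. At most $2p$ recipes are tried. So everything except the call to Theorem \ref{thm:fptas} takes time bounded by a fixed polynomial in $K$, $\log M$ and $p$. We show that this call is not made when $p$ is large. In the rest of the proof, implied constants may depend on the game, $M$ and $K$.

Suppose that case (1) of Theorem \ref{thm:structure} holds, and let $\mu$ be an equalizer for player 1. Then $\tilde u_2(\mu,\cdot)$ is within $2^{-4p}$ of a constant, so $|f_l(\mu)|\le2\cdot2^{-4p}$ for $l\ge1$. The strategy $\mu'$ found in step 1 therefore has $|f_l(\mu')|\le3\cdot2^{-4p}$, and $\tilde u_2(\mu',\cdot)$ varies by at most $6d\,2^{-4p}$. The same holds for the other player. Since $d=O(p)$, this candidate passes the test for large $p$.

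Suppose that case (2) holds. Choose a rational $J$ so close to $Dg(w^*)^{-1}$ that $w\mapsto w-Jg(w)$ contracts by a factor $1/2$ on a small closed ball around $w^*$. We may assume that the ball lies in the open cube and that all weights are positive on it. Choose a rational starting point in the ball. These data form a recipe which does not depend on $p$, so it is tried for all large $p$.

By the last part of Lemma \ref{lem:approx}, each computed step differs from the exact step by $O(2^{-3p})$. For large $p$ the iterates therefore stay in the ball, and their distances $e_k$ from $w^*$ satisfy $e_{k+1}\le e_k/2+O(2^{-3p})$. So the final iterate is within $O(2^{-3p})$ of $w^*$. The payoffs are Lipschitz, so the candidate is an $O(2^{-3p})$-equilibrium of $u$, and hence of $\tilde u$. It passes the test for large $p$.
\end{proof}

\section{Limits on Computation}
\label{sec:limits}

\subsection{Uniform bounds}

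Finite games embed exactly in polynomial games by means of Fej\'er's interpolation polynomials.

\begin{lemma}
\label{lem:partition}
In time polynomial in $m$ one can compute rational points $t_1,\dots,t_m\in[-1,1]$ and rational polynomials $b_1,\dots,b_m$ of degree below $2m$ such that $b_j\ge0$ on $[-1,1]$, $\sum_jb_j=1$, and $b_j(t_j)=1$.
\end{lemma}

\begin{proof}
Given distinct nodes $t_j$ with Lagrange polynomials $\ell_j$, put
\[
b_j(x)=\ell_j(x)^2\Big(1-2(x-t_j)\sum_{k\ne j}\frac1{t_j-t_k}\Big).
\]
Then $b_j(t_k)=\delta_{jk}$ and $b_j'(t_k)=0$, so $\sum_jb_j=1$ by uniqueness of Hermite interpolation. When the nodes are the zeros of $T_m$, the second factor equals $(1-xt_j)/(1-t_j^2)$, which is at least $1/2$ on $[-1,1]$ \cite[Chapter XIV]{szego}. These zeros are at least $4/m^2$ apart. Moving each by at most $m^{-5}/10$ to a rational point changes that factor by less than $1/2$.
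\end{proof}

\begin{proposition}
\label{prop:uniform}
Fix $k$. Suppose that one algorithm finds $\eps$-equilibria of all $(1,1)$-analytic games of format $(k,k)$ in time $\tau(\eps)$. Then a $2^{-m}$-equilibrium of any $m^k\times m^k$ bimatrix game with rational entries in $[0,1]$ can be found in time polynomial in its size and in $\tau(2^{-(4k+1)m})$.
\end{proposition}

\begin{proof}
Index the rows and columns by $a\in\{1,\dots,m\}^k$ and put $b_a(x)=\prod_jb_{a_j}(x_j)$. If $R^i$ is the matrix of player $i$, let
\[
u_i(x,y)=2^{-4km}\sum_{a,a'}R^i_{aa'}b_a(x)b_{a'}(y).
\]
The sum is bounded by one on the cube and has degree below $2m$ in each of its $2k$ variables. By Bernstein's inequality it is bounded by $2^{4km}$ on $E_1^{2k}$, so the game is $(1,1)$-analytic. The map $\mu\mapsto(b_a(\mu))_a$ takes mixed strategies onto the simplex. It therefore sends $\eps$-equilibria of $u$ to $2^{4km}\eps$-equilibria of the bimatrix game.
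\end{proof}

Finding a $2^{-m}$-equilibrium of an $m\times m$ game is PPAD-hard \cite{cdt}. So, unless $\PPAD\subseteq\FP$, the threshold in Theorem \ref{thm:polylog} cannot depend on $M$ and $K$ alone. Improving Theorem \ref{thm:fptas} to time $\eps^{-o(1)}$ would solve that problem in time $2^{o(m)}$, up to polynomial factors. Extending it to format $(2,2)$ would find $2^{-\sqrt m}$-equilibria of $m\times m$ games in time $2^{O(\sqrt m)}$, again up to polynomial factors.

\subsection{Individual games}

Proposition \ref{prop:uniform} uses a different game for each instance. We now place infinitely many instances in a single game.

\begin{theorem}
\label{thm:hard}
Assume $\PPAD\not\subseteq\FP$. In every format other than $(1,1)$ there is a game with entire payoffs which is not solvable in polylogarithmic time.
\end{theorem}

Extra players can be given zero payoffs and no influence, and extra variables can be ignored. So it suffices to treat the formats $(1,1,1)$ and $(1,2)$. We first write a PPAD-hard problem as a quadratic fixed point equation. Next we describe games whose equilibria solve such equations. Finally we show that a new equation can always be added by an arbitrarily small perturbation, and diagonalize.

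The problem \textsc{Sym} is the following. Given a rational $m\times m$ matrix $G$ with entries in $[2,3]$ and a rational $\gamma\in(0,1]$, find a probability vector $v$ with
\[
v\cdot Gv\le\min_j(Gv)_j+\gamma.
\]
This asks for an approximate symmetric equilibrium of the symmetric game with cost matrix $G$. It is PPAD-hard by \cite{cdt} and the usual symmetrization. Indeed, for payoff matrices $R^1,R^2$ with entries in $[1,2]$, let $S$ have off-diagonal blocks $R^1$ and $(R^2)^{\mathsf T}$ and zero diagonal blocks, and put $G_{jk}=3-S_{jk}/2$. If $\gamma\le1/8$, the masses $a,b$ of the two blocks of a solution satisfy $4ab\ge v\cdot Sv\ge1/2-2\gamma\ge1/4$. The normalized blocks then form a $32\gamma$-equilibrium.

Given an instance, put $\eta=\gamma/(14m)$. Write $|v|=\sum_jv_j$, and for $v,v'$ in $\Sigma=\{v\in\R^m:v\ge0,\ |v|\le1\}$ define
\[
F_j(v,v')=\frac\eta4+\frac{v_j}2+\frac{v'_j\,\big(3-(Gv)_j\big)}4 .
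\]

\begin{lemma}
\label{lem:F}
Let $v,v'\in\Sigma$.
\begin{itemize}
\item[(a)] $F_j(v,v')\ge\eta/4$ for all $j$, and $|F(v,v')|\le\frac34+\frac1{56}$.
\item[(b)] If $v$ and $v'$ are both within $\eta/20$ of $F(v,v')$ in every coordinate, then $v/|v|$ solves the instance.
\end{itemize}
\end{lemma}

\begin{proof}
Since $2|v|\le(Gv)_j\le3$, we have $F_j\ge\eta/4$ and $|F|\le m\eta/4+|v|/2+(3-2|v|)/4$. This gives (a).

In (b) we have $|v_j-v'_j|\le\eta/10$, so $|F_j(v,v)-v_j|\le\eta/8$. Also $4(F_j(v,v)-v_j)=\eta-v_j((Gv)_j-1)$. Hence
\[
\eta/2\le v_j\big((Gv)_j-1\big)\le3\eta/2 .
\]
So $(Gv)_j>1$ for all $j$, and $|v|>1/3$. The vector $\hat v=v/|v|$ then satisfies
\[
\hat v\cdot G\hat v-\min_j(G\hat v)_j\le\frac{v\cdot Gv-|v|}{|v|^2}\le\frac{27}2m\eta\le\gamma .\qedhere
\]
\end{proof}

In the games below, player 2 chooses $y$ in format $(1,1,1)$ and $(y,t)$ in format $(1,2)$. The index $i$ ranges over the remaining players. As in Example \ref{ex:main}, each frequency in $y$ enforces one equation.

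\begin{definition}
A game with rational polynomial payoffs is \textbf{admissible} if there are disjoint finite sets $S_i$ of positive integers, an integer $D$, and for each $l\in\bigcup_iS_i$ a number $\lambda_l>0$, a polynomial $\phi_l$ of degree at most $D$ and a real \textbf{target} function $\Phi_l(\sigma_{-2})$, with the following properties.
\begin{itemize}
\item[(A1)] Up to an additive constant, $u_i=-\sum_{l\in S_i}\lambda_l\phi_l(s_i)T_l(y)$.
\item[(A2)] Up to a term depending only on $\sigma_{-2}$, the payoff of player 2 from $y$ against $\sigma_{-2}$, maximized over $t$ if $t$ is present, is
\[
h(y)=\sum_i\sum_{l\in S_i}\lambda_l\big(\phi_l(\sigma_i)-\Phi_l(\sigma_{-2})\big)T_l(y).
\]
\item[(A3)] For every $\sigma_{-2}$ and $i$ there is a polynomial $w$ of degree at most $D$ such that $w\alpha$ is a mixed strategy and $\phi_l(w\alpha)=\Phi_l(\sigma_{-2})$ for all $l\in S_i$.
\item[(A4)] In format $(1,2)$, $u_2=f(s_1,y)+2t\,g(s_1,y)-t^2$ for polynomials $f,g$ with $\max|g|<1$ on the square.
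\end{itemize}
\end{definition}

Under (A4) the best $t$ is $g(\sigma_1,y)$, and the maximized payoff is $f(\sigma_1,y)+g(\sigma_1,y)^2$. This square supplies the nonlinearity which, in the other format, comes from the third player.

\begin{lemma}
\label{lem:enforce}
In an $\eps$-equilibrium of an admissible game, $|\phi_l(\sigma_i)-\Phi_l(\sigma_{-2})|\le6\eps/\lambda_l$ for all $i$ and $l\in S_i$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $y$. By (A1), the gains of the players $i\ne2$ from deviating separately to the strategies in (A3) add up to $h(\nu)$. So $h(\nu)\le2\eps$. By (A2), player 2 can gain at least $\max h-h(\nu)$, so $\max h\le3\eps$. The function $3\eps-h$ is thus nonnegative and has $\alpha$-integral $3\eps$. Each of its Chebyshev coefficients is therefore at most $6\eps$ in absolute value.
\end{proof}

\begin{lemma}
\label{lem:extend}
Fix an admissible game $u$, an integer $r\ge1$ and a rational $\zeta>0$. From any instance of \textsc{Sym} one can compute, in polynomial time, an admissible game $u'$ of the same format and an integer $p$ in unary such that:
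\begin{itemize}
\item[(a)] each payoff of $u'-u$ is nonnegative on $C$ and has modulus at most $\zeta$ on the complex polydisc of radius $r$;
\item[(b)] any finitely supported rational $2^{1-p}$-equilibrium of $u'$ yields a solution of the instance in polynomial time.
\end{itemize}
The polynomial bounds may depend on $u$, $r$ and $\zeta$.
\end{lemma}

\begin{proof}
Put $N=2D+1$. Let $E$ be a positive integer greater than all elements of the $S_i$ and, in format $(1,2)$, greater than the degree of $g$ in $y$. Both $N$ and $E$ are constants. Let $\theta\in(0,1)$ be a small power of two, to be fixed below.

We use polynomials $b_0,\dots,b_{m'}$ from Lemma \ref{lem:partition}, where $m'\ge m$ depends on the format. Put $\xi_j=b_j\circ T_N$ and $\xi=(\xi_1,\dots,\xi_m)$, so that $\xi(\mu)\in\Sigma$ for every strategy $\mu$. In each format we specify new frequencies and the change in $u_2$. The change in the other payoffs is then dictated by (A1).

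\emph{Format $(1,1,1)$.} Take $m'=m$. For $1\le j\le m$, add $E+j$ to $S_1$ and $E+m+j$ to $S_3$. For both of these frequencies set $\phi_l=\xi_j$ and $\lambda_l=\theta$. For each new $l\in S_i$, add to $u_2$ the term
\[
\theta\big(\xi_j(s_i)-F_j(\xi(s_1),\xi(s_3))\big)T_l(y).
\]
Since $F$ is affine in each argument, (A2) holds with the new targets $F_j(\xi(\sigma_1),\xi(\sigma_3))$. The old targets are unchanged.

\emph{Format $(1,2)$.} For $1\le a\le2m$ put $e_a=E(50m^3+a+5ma^2)$. Replace $g$ by $g+\hat g$, where
\[
\hat g(s_1,y)=\theta^2\sum_{j=1}^m\Big(\xi_j(s_1)T_{e_j}(y)+\big(G\xi(s_1)\big)_jT_{e_{m+j}}(y)\Big).
\]
We have $|\hat g|\le4m\theta^2$, so (A4) persists for small $\theta$. The maximized payoff of player 2 changes by
\[
\kappa(y)=2g(\sigma_1,y)\hat g(\sigma_1,y)+\hat g(\sigma_1,y)^2,\qquad\text{where }|\kappa|\le8m\theta^2 .
\]

The identity $2T_aT_b=T_{a+b}+T_{|a-b|}$ shows that the positive frequencies of $\kappa$ are of three kinds: integers within $E$ of some $e_a$, nonzero differences $|e_a-e_b|$, and sums $e_a+e_b$. Those of the first two kinds lie in $[E,73m^3E]$, and the sums lie in $[100m^3E,144m^3E]$. A sum determines $a+b\le4m$ by reduction modulo $5m$ after division by $E$. It then determines $a^2+b^2$, and hence $\{a,b\}$. Writing $v=\xi(\sigma_1)$, we conclude that the coefficient of $\kappa$ at $l_j=e_j+e_{m+j}$ is exactly $\theta^4v_j(Gv)_j$.

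Add all integers in $[E,144m^3E]$ to $S_1$. Let $I$ be the set of these other than $l_1,\dots,l_m$, and take $m'=m+|I|$. For $l=l_j$ set
\[
\phi_l=\xi_j,\qquad\lambda_l=4\theta^4,\qquad\psi_l=(\eta+5\xi_j)/4 .
\]
To the frequencies $l\in I$ assign the functions $\xi_{m+1},\dots,\xi_{m'}$ as $\phi_l$, one each, and set $\lambda_l=\theta$ and $\psi_l=1/(16|I|)$. For every new $l$, add $\lambda_l(\phi_l(s_1)-\psi_l(s_1))T_l(y)$ to $u_2$.

Then (A2) holds with the old targets unchanged. Each new target is $\psi_l(\sigma_1)$ minus $\lambda_l^{-1}$ times the coefficient of $T_l$ in $\kappa$. At $l_j$ this equals $F_j(v,v)$. At $l\in I$ it is within $16m\theta$ of $1/(16|I|)$, so for small $\theta$ it lies between $1/(32|I|)$ and $3/(32|I|)$.

\emph{Verification of (A3).} In both formats, consider the new targets of one player. By Lemma \ref{lem:F}(a) and the last estimate, they are bounded away from zero and sum to at most $\frac34+\frac1{56}+\frac3{32}<\frac78$. Complete them by a zeroth coordinate to a probability vector $(\tau_0,\dots,\tau_{m'})$. As $\sigma_{-2}$ varies, this vector stays in a compact subset of the open simplex.

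For each $k$ choose a polynomial probability density $w_k$, with respect to $\alpha$, concentrated near the node $t_k$. The vector $(b_j(w_k\alpha))_j$ can be made as close as we like to the $k$th vertex of the simplex. So we may assume that the convex hull of these vectors contains our compact set. Some convex combination $\bar w$ of the $w_k$ then has $b_j(\bar w\alpha)=\tau_j$ for all $j$, and its degree is bounded independently of $\sigma_{-2}$.

Let $w$ be the density given by (A3) for the old targets, and put $w'=w\cdot(\bar w\circ T_N)$. For polynomials $\phi$ and $\chi$ with $\deg\phi<N$, the identity $T_a\circ T_N=T_{aN}$ and orthogonality give
\[
\int\phi\cdot(\chi\circ T_N)\,d\alpha=\int\phi\,d\alpha\int\chi\,d\alpha .
\]
Apply this with $(\phi,\chi)$ equal to $(w,\bar w)$, to $(\phi_lw,\bar w)$ for old $l$, and to $(w,b_j\bar w)$. It shows that $w'\alpha$ is a mixed strategy meeting both the old and the new targets. So $u'$ is admissible for some larger $D$, which the reduction does not need to compute.

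\emph{Choice of $\theta$ and $p$.} Each added term is a positive power of $\theta$ times a polynomial whose degree and bit length are polynomial in the size of the instance. So some $\theta$ of polynomial bit length meets the conditions above and bounds each payoff change by $\zeta/2$ on the polydisc. Adding the constant $\zeta/2$ to every payoff gives (a).

Let $p$ be least with $12\cdot2^{-p}\le\theta^4\eta/20$. Take a $2^{1-p}$-equilibrium $\sigma$ of $u'$. Put $v=\xi(\sigma_1)$, and put $v'=\xi(\sigma_3)$ or $v'=v$ according to the format. Every new $\lambda_l$ is at least $\theta^4$, so Lemma \ref{lem:enforce} verifies the hypothesis of Lemma \ref{lem:F}(b). This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We use the oracle which answers $2^{-b}\lfloor2^bu_i(s)\rfloor$. Enumerate all pairs $(\mathcal A_r,c_r)$, $r\ge1$, consisting of an algorithm and a positive integer. Let $u^{(0)}$ have zero payoffs, except that $u_2^{(0)}=-t^2$ in format $(1,2)$. It is admissible with empty $S_i$. Put $\zeta_1=1/2$.

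Given $u^{(r-1)}$ and $\zeta_r$, consider the following procedure for \textsc{Sym}. Compute $u'$ and $p$ by Lemma \ref{lem:extend}, applied to $u^{(r-1)}$, $r$ and $\zeta_r$. Simulate $\mathcal A_r$ on $u'$ with accuracy $2^{-p}$ for $c_rp^{c_r}$ steps, and decode its output. The procedure runs in polynomial time, because $u'$ is an explicit polynomial game.

Since $\PPAD\not\subseteq\FP$, the procedure fails on some instance. Let $u^{(r)}$ and $p_r$ be the game and integer produced from that instance. Then, within its time limit, $\mathcal A_r$ does not output a $2^{1-p_r}$-equilibrium of $u^{(r)}$.

This run makes finitely many queries, and the floor function is continuous from the right. So we can choose a positive rational $\zeta_{r+1}\le\min(\zeta_r/2,\,2^{-p_r-2})$ such that raising the payoffs by amounts in $[0,2\zeta_{r+1}]$ changes none of the answers.

The games $u^{(r)}$ converge uniformly on every polydisc, so their limit $u$ has entire payoffs. On $C$ we have $0\le u-u^{(r)}\le2\zeta_{r+1}$. Hence the run of $\mathcal A_r$ with accuracy $2^{-p_r}$ is the same on $u$ as on $u^{(r)}$, up to its time limit. A $2^{-p_r}$-equilibrium of $u$ would be a $2^{1-p_r}$-equilibrium of $u^{(r)}$, so this run does not produce one. As this holds for every $r$, the game $u$ is not solvable in polylogarithmic time.
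\end{proof}

Theorems \ref{thm:polylog} and \ref{thm:hard} together give the classification announced in the introduction.

\begin{corollary}
Assume $\PPAD\not\subseteq\FP$, and let $n\ge2$ and $k_1,\dots,k_n\ge1$. Every analytic game of format $(k_1,\dots,k_n)$ is solvable in polylogarithmic time if and only if $n=2$ and $k_1=k_2=1$.
\end{corollary}

\section{Conclusions}

Finite rank is not needed for the efficient approximation of equilibria when payoffs are analytic and strategies are scalar. Any fixed number of players can be handled in time polynomial in $1/\eps$. With two players, each game can eventually be solved in time polynomial in the number of digits requested. Unless $\PPAD\subseteq\FP$, no other format has the latter property.

Theorem \ref{thm:polylog} is asymptotic, and its enumeration of recipes is not meant for practical use. It would be valuable to bound the threshold in terms of a condition number, and to find the nonsingular system of Theorem \ref{thm:structure} by numerical deflation.

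The games of Theorem \ref{thm:hard} are built by diagonalization and are accessed through an oracle. We do not know whether a game given by a closed formula can be hard in the same way. Nor do we know whether a fully polynomial-time approximation scheme exists in format $(1,2)$, which lies between Theorem \ref{thm:fptas} and Proposition \ref{prop:uniform}.

\end{document}
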